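# One q-Function Determines the Model in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time q-learning (Jia and Zhou, 2023) learns one aggregate of the coefficients of a controlled diffusion, in the expectation that this is easier than learning the coefficients. We prove that, for episodic problems with time-homogeneous coefficients, the two are generically equivalent. Take any smooth nondegenerate controlled diffusion on a torus in which the action affects the dynamics at every state. For a generic reward, the optimal entropy-regularized policy of that single task determines the drift, the diffusion matrix and the discount rate. The rewards, the temperature and the value function may all be unknown, and two actions suffice in any dimension. The recovery is stable: any $\varepsilon$-optimal policy determines the dynamics to within $O(\varepsilon^{1/2-\delta})$ for every $\delta>0$, and the exponent $1/2$ is best possible. With no further data, such a policy yields an $O(\varepsilon^{1-\delta})$-optimal policy for every other task. We also characterize exactly which dynamics can be identified from one policy.

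## 1 Introduction

Wang et al. (2020) formulate reinforcement learning (RL) for diffusion processes as an entropy-regularized control problem. In that framework, Jia and Zhou (2023) introduce the q-function, show that the optimal policy is $\exp\{q^*/\gamma\}$, and characterize $q^*$ by a martingale condition that can be enforced from data. They end their paper with an argument for preferring this approach to the classical plug-in method, which first estimates a model and then optimizes. The optimal policy depends on the coefficients only through the Hamiltonian, so learning that one function should need fewer parameters and be less exposed to error than learning each coefficient.

This argument presumes that information is lost in passing from the model to $q^*$. At a given time, state and action, $q^*$ is indeed one number, while the drift and diffusion matrix comprise $d(d+3)/2$ numbers. Moreover, these are weighted by derivatives of a value function that the policy does not display. The same presumption underlies the value equivalence principle for Markov decision processes (Grimm et al., 2020). It also agrees with the standard non-identification results in dynamic discrete choice and inverse RL, where even known dynamics leave the reward undetermined (Magnac and Thesmar, 2002; Cao et al., 2021; Rawat and Rust, 2026).

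Recent work recovers discrete-time models from agents that reveal much more. Richens et al. (2025) extract the transition probabilities of a finite environment from an agent that is competent on a large family of known goals, and Cifuentes (2026) extends their result. Adamczyk (2025) and Letcher et al. (2026) invert the Bellman equation from numerical values, the former for deterministic dynamics and the latter for goal-conditioned agents. Batra (2026) studies what optimal actions reveal as the reward ranges over a class. In econometrics, the variation of a finite-horizon policy over time has been used to identify the discount factor when transitions are known (see Abbring and Daljord, 2020), and beliefs on a finite state space under further restrictions (An et al., 2021). For diffusions, the coefficients of a linear equation can be recovered when enough of its solutions are observed (Bal and Uhlmann, 2013), or from the marginals issued from a generic initial law (arXiv:2612.19814).

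Here the unknown coefficients are arbitrary smooth functions, there is one task, its reward is unknown, and the solution of the equation is not observed. We ask three questions. Does the optimal policy determine the model? Does a policy that merely performs well do so? Can model-free learning converge at a better rate than the plug-in method?

For time-homogeneous coefficients and a finite horizon, the answers are as follows. First, if the action affects the dynamics on a dense set of states, then the optimal policy of almost every task determines the dynamics. If it does not, then no task's policy does. Only the reward has to be generic. Second, when the action matters at every state, any policy with regret $\varepsilon$ from one initial state determines the dynamics uniformly to within $O(\varepsilon^{1/2-\delta})$. Third, plugging in the recovered dynamics gives regret $O(\varepsilon^{1-\delta})$ on every task. Hence no learning method, whatever its data, has a better rate exponent on a generic task than the best plug-in method. These are statements about information and exponents. Our constants are not explicit, and we do not compare computational costs.

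The main difficulty is to eliminate the unobserved value function. We do so by counting dimensions of Taylor polynomials. The kernel of a nonzero differential operator occupies a vanishing fraction of the polynomials of high degree, whereas the Gibbs nonlinearity makes a generic policy sweep out almost all of them. We combine this count with two standard devices: Thom's transversality argument, and interpolation against a priori bounds as in Stefanov and Uhlmann (2009).

Section 2 sets up the problem. Section 3 treats exact policies, and Section 4 treats nearly optimal ones. Section 5 concludes. Appendix A describes settings in which recovery is impossible, and Appendix B contains the proofs.

## 2 Problem Formulation and Preliminaries

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The action space $\mathcal A$ is either the cube $[0,1]^l$ with Lebesgue measure or a finite set with counting measure, in which case $l=0$. Smooth means $C^\infty$, and $\|\cdot\|_k$ is the $C^k$ norm. We write $\mathcal P_k$ for the Euclidean space of polynomials of degree at most $k$ in $d$ variables, and $n_k=\binom{k+d}{d}$ for its dimension. The Taylor polynomial of $v$ at $x$ is $j_x^kv\in\mathcal P_k$. A dot denotes $\partial_t$.

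### 2.1 Exploratory formulation

Fix a horizon $T$ and an initial state $x_0$. A *model* is a tuple $\theta=(b,\Sigma,\beta,r,h,\gamma)$. The drift $b$, the positive definite diffusion matrix $\Sigma=\sigma\sigma^\top$ and the running reward $r$ are smooth functions of $(x,a)$. The terminal reward $h$ is a smooth function of $x$, the discount rate is $\beta\ge0$, and the temperature is $\gamma>0$. We call $(b,\Sigma)$ the *dynamics* and $(\beta,r,h,\gamma)$ the *task*. Set
$$L^av=b(\cdot,a)\cdot\nabla v+\tfrac12\operatorname{tr}\big(\Sigma(\cdot,a)\nabla^2v\big).$$

A *policy* is a measurable family of densities $\pi(\cdot|t,x)$ on $\mathcal A$ that is continuous in $(t,x)$ in total variation. Its exploratory state process $X$ has generator $\int L^a\pi(a|t,x)\,da$ and is unique in law (Stroock and Varadhan, 1979). Its value is
$$J(t,x;\pi)=\mathbb E_{t,x}\Big[\int_t^Te^{-\beta(s-t)}\!\int_{\mathcal A}\big[r(X_s,a)-\gamma\log\pi(a|s,X_s)\big]\pi(a|s,X_s)\,da\,ds+e^{-\beta(T-t)}h(X_T)\Big].$$
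With $J^*=\sup_\pi J$, the *regret* of $\pi$ in the model $\theta$ is
$$\mathcal R_\theta(\pi)=J^*(0,x_0)-J(0,x_0;\pi).$$

A class $\mathfrak M$ of models is *bounded* if $\beta$, $\gamma$, $1/\gamma$, $\|\Sigma^{-1}\|_0$ and each $C^k$ norm of $b,\Sigma,r,h$ are bounded over the class. Constants $c,C>0$ may depend on $d,T,\mathcal A$ and these bounds. Primes indicate objects belonging to a second model, and
$$\operatorname{dist}(\theta,\theta')=\|b-b'\|_0+\|\Sigma-\Sigma'\|_0+|\beta-\beta'|.$$

### 2.2 Preliminary results on the optimal q-function

The optimal q-function is
$$q^*(t,x,a)=\partial_tJ^*+L^aJ^*-\beta J^*+r(x,a).$$
As in Jia and Zhou (2023, Proposition 8), the exploratory Hamilton–Jacobi–Bellman equation can be written as
$$\int_{\mathcal A}e^{q^*(t,x,a)/\gamma}\,da=1,\qquad J^*(T,\cdot)=h,\tag{1}$$
and the optimal policy is $\pi_\theta=e^{q^*/\gamma}$. We put
$$\ell_a=\log\pi_\theta(a|\cdot,\cdot),\qquad V=J^*/\gamma,\qquad\rho_a=r(\cdot,a)/\gamma,\qquad A_a=L^a-\beta,$$
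so that
$$\ell_a=\dot V+A_aV+\rho_a.\tag{2}$$
In our inverse problem, the left side of (2) is given and everything on the right is unknown.

**Lemma 1.** *Let $\theta,\theta'$ range over a bounded class.*

*(i) Equation (1) has a unique smooth solution on $[0,T]\times\mathbb T^d$. It equals $J^*$, and each of its $C^k$ norms is bounded over the class.*

*(ii) For each $k$ there is $k'$ such that $\|\ell-\ell'\|_k\le C_k\|\theta-\theta'\|_{k'}$.*

*(iii) Every policy satisfies*
$$\mathcal R_\theta(\pi)=\gamma\,\mathbb E_{0,x_0}\int_0^Te^{-\beta t}D_{KL}\big(\pi(\cdot|t,X_t)\,\big\|\,\pi_\theta(\cdot|t,X_t)\big)\,dt.\tag{3}$$
*In particular, $\mathcal R_\theta(\pi_{\theta'})\le C\|\theta-\theta'\|_k^2$ for some $k$.*

## 3 Recovering the Model from the q-Function: The Theory

We first give a condition on a policy that forces it to come from only one set of dynamics. We then show that the condition holds for almost every task.

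### 3.1 Rich policies

**Example 1.** Let $\mathcal A=\{0,1\}$ and $b(x,a)=b_0+ab_1$, with $b_0,b_1,\Sigma$ constant. The log-odds $y=\ell_1-\ell_0$ equal $b_1\cdot\nabla V+\rho_1-\rho_0$, and $\ell_0=-\log(1+e^y)$. Applying $b_1\cdot\nabla$ to (2) gives
$$\dot y+\tfrac12\operatorname{tr}(\Sigma\nabla^2y)+b_0\cdot\nabla y-\beta y+b_1\cdot\nabla\log(1+e^y)=k(x),$$
where $k$ does not depend on time. At a fixed $x$, this is a linear relation among known functions of $t$, and its coefficients are the unknown parameters. They can be read off if the policy varies enough over time. The vector $b_1$ is visible because of the Gibbs nonlinearity.

With variable coefficients, the operators no longer commute and this elimination of $V$ fails. What survives is the requirement that the policy vary enough.

Put $I=[T/2,T]$ and $m=30d$. For $\varphi\in L^2(I)$ and a function $v(t,x)$, write $v[\varphi]=\int_I\varphi(t)v(t,\cdot)\,dt$. For a state $x$ and two actions, define the linear map
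$$Z_{x,a_0,a_1}:L^2(I)\to\mathcal P_m\times\mathcal P_m,\qquad\varphi\mapsto\big(j_x^m\dot\ell_{a_0}[\varphi],\ j_x^m\dot\ell_{a_1}[\varphi]\big).$$

**Definition 2.** Let $s(\pi_\theta,x)$ be the maximum over $(a_0,a_1)$ of the $(2n_{m-2})$-th largest singular value of $Z_{x,a_0,a_1}$. The policy is *rich at $x$* if $s(\pi_\theta,x)>0$. We set $s(\pi_\theta)=\min_xs(\pi_\theta,x)$.

Richness says that, as time passes, the Taylor polynomials of two log-probabilities move in almost all of the $2n_m$ available directions. It is a property of the policy alone. We have not tried to optimize $m$.

### 3.2 Identification

**Theorem 3.** *Let $\theta$ and $\theta'$ be any two models.*

*(i) Suppose that $\pi_\theta$ is rich at $x$ and that $\pi_{\theta'}=\pi_\theta$ on $I\times U\times\mathcal A$ for a neighborhood $U$ of $x$. Then $\beta'=\beta$, and $(b',\Sigma')=(b,\Sigma)$ near $x$ for every action.*

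*(ii) Suppose that $\pi_\theta$ is rich on a dense set. Then $\pi_{\theta'}=\pi_\theta$ if and only if $(b',\Sigma',\beta')=(b,\Sigma,\beta)$ and there is a smooth function $W(t,x)$ with*
$$\frac{r'}{\gamma'}=\frac r\gamma-(\partial_t+L^a-\beta)W,\qquad\frac{h'}{\gamma'}=\frac h\gamma+W(T,\cdot).$$

The only remaining ambiguities are thus the unit of reward and potential shaping (Ng et al., 1999). Both are present even when the dynamics are known. The model $\theta$ need not describe the actual environment: if an agent optimizes against a subjective model, its policy reveals its beliefs and its discount rate.

The proof of (i) uses only the identity (2) near $x$. It therefore also applies on $\mathbb R^d$, and to degenerate diffusions, wherever both value functions are smooth.

### 3.3 Generic tasks

Call a state $x$ *actuated* if $a\mapsto(b(x,a),\Sigma(x,a))$ is not constant. It is enough for one action to change one entry of the drift or of the diffusion matrix.

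Let $(e_k)$ be the real Fourier basis of $\mathbb T^d$. A *random perturbation* is a series $f=\sum_kz_ke_k$ that converges almost surely in $C^\infty$, where the $z_k$ are independent and have densities. It can be arbitrarily small.

**Theorem 4.** *Let $\theta$ be any model, and let $\theta_f$ be obtained by replacing $h$ with $h+f$. For any random perturbation $f$, almost surely $\pi_{\theta_f}$ is rich at every actuated state. If all states are actuated, then $\{f:s(\pi_{\theta_f})>0\}$ is open and dense in $C^\infty(\mathbb T^d)$. Both statements also hold if $h$ is kept fixed and $r(x,a)$ is replaced with $r(x,a)+f(x)$.*

The last statement covers tasks without a terminal reward. Some genericity is needed, since $r=h=0$ gives the uniform policy under all dynamics. Actuation is needed as well.

**Proposition 5.** *If some nonempty open set contains no actuated state of $\theta$, then there is a model $\theta'$ with $\pi_{\theta'}=\pi_\theta$ and $\Sigma'\ne\Sigma$.*

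We say that $\pi_\theta$ *determines the dynamics* if every model with this optimal policy has the same $(b,\Sigma)$. The last three results immediately give a characterization.

**Corollary 6.** *For any dynamics $(b,\Sigma)$, the following are equivalent.*

*(i) The actuated states are dense.*

*(ii) The optimal policy of some task determines the dynamics.*

*(iii) For every task, after a random perturbation of its running or terminal reward, the optimal policy almost surely determines the dynamics.*

## 4 Recovery When the Policy Is Only Nearly Optimal

An algorithm returns only an approximation of $q^*$, so uniqueness matters for learning only if it is stable. Throughout this section, $\mathfrak M$ is a bounded class and $\theta\in\mathfrak M$ satisfies $s(\pi_\theta)\ge s_0>0$. The other members of $\mathfrak M$ need not be rich or actuated. Constants may depend on $s_0$.

We call $\mathfrak M$ *parametric* if its members share $(r,h,\gamma)$ and their dynamics lie in one finite-dimensional linear space of smooth functions.

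### 4.1 Stability

**Theorem 7.** *For every $\delta\in(0,1/2)$ and $\theta'\in\mathfrak M$,*
$$\operatorname{dist}(\theta,\theta')\le C_\delta\Big(\sup_{I\times\mathbb T^d\times\mathcal A}|\ell-\ell'|\Big)^{1-\delta}.$$
*If $\mathfrak M$ is parametric, this also holds with $\delta=0$.*

Our main result replaces closeness of the q-functions by a condition on performance alone.

**Theorem 8.** *Let $\theta'\in\mathfrak M$, and let $\pi$ be any policy with $\mathcal R_\theta(\pi)\le\varepsilon$ and $\mathcal R_{\theta'}(\pi)\le\varepsilon$. Then, for every $\delta\in(0,1/2)$,*
$$\|b-b'\|_0+\|\Sigma-\Sigma'\|_0+|\beta-\beta'|\le C_\delta\,\varepsilon^{1/2-\delta}.$$
*If $\mathfrak M$ is parametric, this also holds with $\delta=0$.*

The constant does not depend on $\pi$, which need not be smooth or of Gibbs form. The exponent cannot exceed $1/2$. Indeed, if $\theta'$ is obtained by adding a constant vector of length $\sqrt\varepsilon$ to $b$, then $\pi_\theta$ has regret $O(\varepsilon)$ in both models by Lemma 1(iii).

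### 4.2 Connections with the plug-in method

Theorem 8 turns a policy into an estimate of the model: choose a model in which that policy has nearly the smallest regret.

**Corollary 9.** *Suppose that $\mathcal R_\theta(\pi)\le\varepsilon$, and let $\hat\theta\in\mathfrak M$ satisfy*
$$\mathcal R_{\hat\theta}(\pi)\le\inf_{\theta'\in\mathfrak M}\mathcal R_{\theta'}(\pi)+\varepsilon.$$
*Given any task, let $\hat\pi$ be its optimal policy under the dynamics of $\hat\theta$. Under the true dynamics, the regret of $\hat\pi$ on that task is at most $C_\delta\varepsilon^{1-\delta}$ for every $\delta\in(0,1/2)$. The constant is uniform over bounded sets of tasks. If $\mathfrak M$ is parametric, the bound is $C\varepsilon$.*

The choice of $\hat\theta$ uses no data. Suppose that some algorithm, with any kind of data, attains regret $O(n^{-\alpha})$ on one generic task with a given probability. With at least the same probability, its output provides an estimate of the dynamics with error $O(n^{-\alpha/2+\delta})$, and plug-in policies with regret $O(n^{-\alpha+\delta})$ on all tasks, for every $\delta>0$. Solving one generic task, estimating the model and solving all tasks therefore have the same optimal exponent, when model error is measured by its square.

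The q-function does not save parameters either.

**Corollary 10.** *Let $\psi\mapsto\ell^\psi$ be Lipschitz from a subset of $\mathbb R^n$ into the supremum norm. Let $\Theta$ be a bounded class such that every $\theta\in\Theta$ has $s(\pi_\theta)>0$ and $\log\pi_\theta=\ell^\psi$ for some $\psi$. Then the set of dynamics occurring in $\Theta$ has Hausdorff dimension at most $n$ in the supremum norm.*

## 5 Conclusion

For a generic episodic task with time-homogeneous coefficients, the q-function loses none of the information in the dynamics, provided that the action matters at every state. An agent that performs well on that one task has implicitly learned the drift and the diffusion matrix, at essentially the best accuracy its regret allows. In this setting, any advantage of q-learning over model estimation must lie in factors below every power of the error, or in computation.

These may well be large. Our constants depend on a singular value involving derivatives of order $30d$, and our recovery procedure is an optimization over a class of models. It remains open how the best constant grows with the dimension, and whether the model can be extracted efficiently.

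## Appendix A. Settings in Which Recovery Is Impossible

*Discrete time.* Consider a Markov decision process on $\mathbb T^d$ with $N$ steps, a smooth positive transition density $p(y|x,a)$ and optimal soft value functions $J_1,\dots,J_N$. Choose a smooth $\phi\ne0$ orthogonal to $1,J_1,\dots,J_N$. For small $c$, the density $p(y|x,a)+c\phi(y)$ has the same Q-functions, by backward induction. Theorem 3 therefore depends on the generator being a differential operator.

*Stationary policies and time-dependent rewards.* Given a smooth positive policy $\pi$, take $r'=\gamma\log\pi$ and $h'=0$. Then $J^*=0$ solves (1) and $\pi$ is optimal, whatever the dynamics. Nothing can be recovered if the unknown reward may depend arbitrarily on time. The same is true for the stationary policy of one discounted infinite-horizon or ergodic task, because $r'$ is then time-homogeneous.

## Appendix B. Proofs of Statements

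We repeatedly use the interpolation inequality $\|v\|_k\le C\|v\|_0^{1-k/n}\|v\|_n^{k/n}$ for $k<n$. For a family that is bounded in every $C^n$, it gives
$$\|v\|_k\le C_{k,\delta}\|v\|_0^{1-\delta}\qquad\text{for all }k\text{ and }\delta\in(0,1).\tag{4}$$

### Proof of Lemma 1

Put $\mathcal F[v]=\log\int_{\mathcal A}\exp(L^av+\rho_a)\,da$. Equation (1) reads
$$\dot V+\mathcal F[V]-\beta V=0,\qquad V(T,\cdot)=h/\gamma.$$
As a function of $(x,p,M)=(x,\nabla v,\nabla^2v)$, the nonlinearity $\mathcal F$ is smooth, and it is convex and Lipschitz in $(p,M)$. It is uniformly elliptic, since its derivative in $M$ is an average of $\Sigma/2$. It also satisfies $|\mathcal F|+|\partial_x\mathcal F|\le C(1+|p|+|M|)$.

Under these conditions, the Evans–Krylov theory gives a unique solution in $C^{1+\alpha/2,2+\alpha}$. The exponent $\alpha>0$ and the norm are controlled by the structural constants and the terminal data (Krylov, 1987; Wang, 1992; Lieberman, 1996, Chapter XIV). Difference quotients in $x$ and repeated Schauder estimates bound all spatial derivatives. The equation then bounds the time derivatives.

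By the mean value theorem, $V-V'$ solves a linear uniformly parabolic equation whose coefficients are bounded in every $C^k$. Its source and terminal value have $C^k$ norms at most $C_k\|\theta-\theta'\|_k$. The Schauder estimates and (2) give (ii).

Itô's formula for $\gamma e^{-\beta t}V(t,X_t)$ shows that $\gamma V(0,x_0)-J(0,x_0;\pi)$ equals the right side of (3). The same identity holds from every initial pair. Its right side is nonnegative and vanishes at $\pi_\theta$, so $\gamma V=J^*$. Finally,
$$D_{KL}(\pi_{\theta'}\|\pi_\theta)\le\int(\pi_{\theta'}-\pi_\theta)(\ell'-\ell)\,da\le C\|\ell-\ell'\|_0^2,$$
which together with (ii) completes (iii). ∎

### Proof of Theorem 3

Put $n_*=n_{m+2}-n_{m-2}$. Since $m=30d$,
$$\frac{n_{m+2}}{n_{m-2}}\le\Big(1+\frac4{m-1}\Big)^d\le e^{4/29}<\frac76,\qquad\text{so}\qquad n_{m-2}>6n_*.\tag{5}$$

Let $E$ be a differential operator of order at most two with smooth coefficients. We write $E(x)$ for the vector of its coefficients at $x$. Norms and Taylor polynomials of $E$ refer to this vector. For fixed $x$, the formula $E^{[k]}j_x^{k+2}v=j_x^k(Ev)$ defines a linear map $E^{[k]}:\mathcal P_{k+2}\to\mathcal P_k$, which depends linearly on $j_x^kE$.

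**Lemma 11.** *If $E(x)\ne0$ and $k\ge2$, then $\operatorname{rank}E^{[k]}\ge n_{k-2}$.*

*Proof.* In coordinates $y$ centered at $x$, we may replace $E$ by a finite sum $\sum c_{\mu\nu}y^\mu\partial^\nu$ with $|\nu|\le2$. Order $\mathbb Z^d$ first by the sum of the entries and then lexicographically. This order is translation invariant. Let $\omega$ be the least of the vectors $\mu-\nu$ with $c_{\mu\nu}\ne0$. Some $c_{0\nu}$ is nonzero, so the entries of $\omega$ have sum at most zero. We have
$$Ey^\alpha=c(\alpha)y^{\alpha+\omega}+\text{later monomials},\qquad c(\alpha)=\sum_{\mu-\nu=\omega}c_{\mu\nu}(\alpha)_\nu,$$
where $(\alpha)_\nu$ is the falling factorial. Falling factorials are linearly independent, so $c$ is a nonzero polynomial of degree at most two.

The polynomials $E^{[k]}y^\alpha$ with $|\alpha|\le k$ and $c(\alpha)\ne0$ have distinct first monomials, and are therefore independent. To count them, recall that a polynomial of degree at most $k$ vanishing on the grid $\{\alpha\in\mathbb N_0^d:|\alpha|\le k\}$ is zero. Hence $p\mapsto cp$ injects $\mathcal P_{k-2}$ into the functions on the grid that are supported on $\{c\ne0\}$. That set has at least $n_{k-2}$ points. ∎

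**Lemma 12.** *There are $\vartheta\in(0,1]$ and $C$, depending only on $d$, with the following property. Let $k\in\{m-2,m\}$, and suppose that $|E^{[k]}p|\le\zeta|p|$ on a subspace of dimension greater than $n_*$. Then*
$$|E(x)|\le C\zeta^\vartheta|j_x^kE|^{1-\vartheta}.$$

*Proof.* Let $S(E)$ be the $n_{k-2}$-th largest singular value of $E^{[k]}$. Since $n_{k+2}-n_{k-2}\le n_*$, the given subspace meets the span of the first $n_{k-2}$ right singular vectors nontrivially. Thus $S(E)\le\zeta$.

Both $S(E)$ and $|E(x)|$ are continuous semialgebraic functions of $j_x^kE$. By Lemma 11, the second vanishes wherever the first does. Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7) states that, for such a pair on a compact semialgebraic set, a power of the second is bounded by a multiple of the first. Hence $|E(x)|\le CS(E)^\vartheta$ when $|j_x^kE|=1$. Both functions are homogeneous of degree one, and the claim follows. ∎

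The next lemma eliminates the value function. It is the basis of both uniqueness and stability.

**Lemma 13.** *Let $\theta,\theta'$ belong to a bounded class, and let $B$ be a closed ball. Suppose that for some $a_0,a_1$, the $(2n_{m-2})$-th singular value of the map $Z_{x,a_0,a_1}$ of $\pi_\theta$ is at least $s_1>0$ for all $x\in B$. Put*
$$F_a=A_a-A'_a,\qquad\eta=\sup_a\|\ell_a-\ell'_a\|_{C^{m+2}(I\times B)},\qquad N=\eta+\sup_a\|F_a\|_{C^{2m}(B)}.$$
*Then, with $\vartheta_1=\vartheta^2/2$,*
$$\sup_a\|F_a\|_{C^0(B)}\le C\eta^{\vartheta_1}N^{1-\vartheta_1},$$
*where $C$ depends only on the class, $s_1$ and the radius of $B$.*

*Proof.* The left side is bounded and $N\ge\eta$, so we may assume that $\eta$ is below a small constant. Define
$$u=\dot V,\qquad u'=\dot V',\qquad w=u'-u,\qquad g_a=\dot\ell'_a-\dot\ell_a,$$
$$D'=A'_{a_1}-A'_{a_0},\qquad G=F_{a_1}-F_{a_0},\qquad g=g_{a_1}-g_{a_0}.$$
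Differentiating (2) in time removes the rewards:
$$\dot\ell_a=\dot u+A_au,\qquad\dot\ell'_a=\dot u'+A'_au'.\tag{6}$$
Subtracting these identities gives
$$\dot w+A'_aw=F_au+g_a.\tag{7}$$
Taking the difference of (7) at $a_1$ and $a_0$, and then differentiating in time, gives
$$D'w=Gu+g,\qquad D'\dot w=G\dot u+\dot g.\tag{8}$$
All the operators are independent of time, so these identities persist after applying $[\varphi]$.

Fix $x\in B$ and omit it from the notation. Choose a subspace $\mathcal X\subset L^2(I)$ of dimension $2n_{m-2}$ on which $|Z\varphi|\ge s_1\|\varphi\|$. By (6),
$$\|\varphi\|\le C\big(|j^{m+2}u[\varphi]|+|j^m\dot u[\varphi]|\big)\qquad\text{on }\mathcal X.\tag{9}$$
The Taylor polynomials of degree $m$ of $g_a[\varphi]$, $g[\varphi]$ and $\dot g[\varphi]$ have norm at most $C\eta\|\varphi\|$.

*Step 1: $D'$ is stably injective on a subspace of small codimension.* Let
$$\mathcal X_1=\{\varphi\in\mathcal X:j^m\dot\ell_{a_0}[\varphi]=0\},\qquad\dim\mathcal X_1\ge2n_{m-2}-n_m.$$
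By (6), $D'u'=\dot\ell_{a_1}-\dot\ell_{a_0}+g$. On $\mathcal X_1$ we therefore have
$$|D'^{[m]}j^{m+2}u'[\varphi]|\ge(s_1-C\eta)\|\varphi\|\ge\tfrac12s_1\|\varphi\|\ge c\,|j^{m+2}u'[\varphi]|.$$
Thus $\varphi\mapsto j^{m+2}u'[\varphi]$ is injective on $\mathcal X_1$. Its image $\mathcal Y\subset\mathcal P_{m+2}$ has codimension at most $n_{m+2}+n_m-2n_{m-2}\le2n_*$, and
$$|p|\le C|D'^{[m]}p|\qquad\text{for }p\in\mathcal Y.\tag{10}$$

*Step 2: $G$ is small.* Let
$$\mathcal X_2=\{\varphi\in\mathcal X:j^{m+2}u[\varphi]=0,\ j^{m+2}w[\varphi]\in\mathcal Y\}.$$
By (5), its dimension is at least $2n_{m-2}-n_{m+2}-2n_*=n_{m-2}-3n_*>n_*$.

For $\varphi\in\mathcal X_2$, the first identity in (8) and (10) give $|j^{m+2}w[\varphi]|\le C\eta\|\varphi\|$. Then (7) gives $|j^m\dot w[\varphi]|\le C\eta\|\varphi\|$. The second identity in (8), followed by (9), now yields
$$|G^{[m-2]}j^m\dot u[\varphi]|\le C\eta\|\varphi\|\le C\eta\,|j^m\dot u[\varphi]|.$$
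By (9), $\varphi\mapsto j^m\dot u[\varphi]$ is injective on $\mathcal X_2$. Lemma 12 applies to its image and gives $|G(x)|\le C\eta^\vartheta N^{1-\vartheta}$. This holds for all $x\in B$. Interpolating between $C^0(B)$ and $C^{2m}(B)$, and using $\eta\le N$, we obtain
$$\zeta:=\eta+\|G\|_{C^m(B)}\le C\eta^{\vartheta/2}N^{1-\vartheta/2}.\tag{11}$$

*Step 3: every $F_a$ is small.* Let
$$\mathcal X_3=\{\varphi\in\mathcal X:j^m\dot u[\varphi]=0,\ j^{m+2}w[\varphi]\in\mathcal Y,\ j^{m+2}\dot w[\varphi]\in\mathcal Y\}.$$
Its dimension is at least $2n_{m-2}-n_m-4n_*\ge n_{m-2}-5n_*>n_*$. On $\mathcal X_3$, (8) and (10) give
$$|j^{m+2}w[\varphi]|+|j^{m+2}\dot w[\varphi]|\le C\zeta\|\varphi\|.$$
For every action $a$, (7) and (9) then give
$$|F_a^{[m]}j^{m+2}u[\varphi]|\le C\zeta\|\varphi\|\le C\zeta\,|j^{m+2}u[\varphi]|.$$
By (9), $\varphi\mapsto j^{m+2}u[\varphi]$ is injective on $\mathcal X_3$. Lemma 12 gives $|F_a(x)|\le C\zeta^\vartheta N^{1-\vartheta}$, and (11) finishes the proof. ∎

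We can now prove the theorem. For (i), singular values are continuous in $x$, so the hypothesis of Lemma 13 holds on a small ball $B\subset U$ centered at $x$. There $\eta=0$, and hence $F_a=0$ on $B$ for all $a$. The coefficients of $F_a$ are $(\Sigma-\Sigma')/2$, $b-b'$ and $\beta'-\beta$.

For (ii), suppose that the policies agree. By (i) and continuity, $A_a=A'_a$ everywhere. Subtracting the two versions of (2) gives the stated relations with $W=V'-V$. Conversely, under these relations $\gamma'(V+W)$ solves (1) for $\theta'$ and has the same log-policy $\ell$. ∎

### Proof of Theorem 4

Let $\iota=0$ if the terminal reward is perturbed and $\iota=1$ if the running reward is perturbed. We absorb the factor $1/\gamma$ into $f$ and use the time to go $\tau=T-t$. With $\rho_a$ and $\mathcal F$ those of the unperturbed model,
$$\partial_\tau V=\mathcal F[V]-\beta V+\iota f,\qquad V|_{\tau=0}=h/\gamma+(1-\iota)f,\tag{12}$$
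and $\ell_a=L^aV+\rho_a-\mathcal F[V]$ in both cases.

For a pair $(a_0,a_1)$, the last formula shows that
$$(j_x^m\ell_{a_0},\,j_x^m\ell_{a_1})=\Phi_x(j_x^{m+2}V)$$
for a map $\Phi_x:\mathcal P_{m+2}\to\mathcal P_m^2$ that does not depend on $f$. This map is real analytic on $\mathcal P_{m+2}$, and jointly smooth in $x$ and its argument. We first show that its range is large.

**Lemma 14.** *If $(b,\Sigma)(x,a_0)\ne(b,\Sigma)(x,a_1)$, then the affine hull of the range of $\Phi_x$ has dimension at least $2n_{m-2}$.*

*Proof.* Use the coordinates $(\ell_{a_0},\ell_{a_1}-\ell_{a_0})$ on the target, and regard polynomials as functions near $x$. The direction space $\mathcal W$ of the affine hull contains all directional derivatives of $\Phi_x$ of positive order.

The second component of $\Phi_x$ is affine, with linear part $(L^{a_1}-L^{a_0})^{[m]}$. By Lemma 11, the projection of $\mathcal W$ on the second factor has dimension at least $n_{m-2}$.

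Choose $v_0\in\mathcal P_2$ with $L^{a_0}v_0(x)\ne L^{a_1}v_0(x)$. Define
$$Ev(y)=\operatorname{Cov}\big(L^av(y),\,L^av_0(y)\big),$$
where $a$ has density proportional to $e^{\rho_a(y)}$. This is a differential operator of order at most two. The number $Ev_0(x)$ is a positive variance, so $E(x)\ne0$. The second derivative of $\Phi_x$ at $0$ in the directions $(v,v_0)$ is $(-E^{[m]}v,0)$. By Lemma 11, the kernel of the above projection also has dimension at least $n_{m-2}$. ∎

The next lemma shows that no nonzero linearized constraint along the flow can be reduced to finitely many conditions on $f$.

**Lemma 15.** *Let $A$ be a second-order differential operator in $y$ whose coefficients are formal power series in $(\tau,y)$. Suppose that its second-order part at the origin is $Q(\partial)$, where $Q\ne0$ is a nonnegative quadratic form. For a polynomial $\chi$, let $v^\chi$ be the formal solution of*
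$$\partial_\tau v=Av+\iota\chi,\qquad v|_{\tau=0}=(1-\iota)\chi.$$
*If the numbers $c_{j\alpha}$, with $j\ge0$ and $|\alpha|\le m+2$, are not all zero, then the linear map*
$$\chi\mapsto\sum_{j,\alpha}c_{j\alpha}\tau^j\partial^\alpha v^\chi(\tau,0)\in\mathbb R[[\tau]]$$
*has infinite-dimensional range.*

*Proof.* Give $\tau^jy^\alpha$ the weight $2j+|\alpha|$. Integration in $\tau$ raises weights by two, $Q(\partial)$ lowers them by two, and $A-Q(\partial)$ lowers them by at most one. Let $\chi$ be homogeneous of degree $n$. Picard iteration shows that $v^\chi$ is the sum of $K(\tau,\partial)\chi$, which has weight $n+2\iota$, and terms of higher weight. Here
$$K(\tau,\xi)=e^{\tau Q(\xi)}\quad\text{if }\iota=0,\qquad K(\tau,\xi)=\int_0^\tau e^{sQ(\xi)}\,ds\quad\text{if }\iota=1.$$

Let $\omega$ be the least value of $2j-|\alpha|$ with $c_{j\alpha}\ne0$. The polynomial $c(\xi)=\sum_{2j-|\alpha|=\omega}c_{j\alpha}\xi^\alpha$ is nonzero. The image of $\chi=(\xi\cdot y)^n/n!$ is
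$$C_n(\xi)\,\tau^{(n+2\iota+\omega)/2}+\text{higher powers of }\tau,$$
where $C_n$ is the homogeneous part of degree $n$ of the entire function $c(\xi)K(1,\xi)$. In particular, $C_n=0$ unless the displayed exponent is an integer.

The function $c(\xi)K(1,\xi)$ grows faster than any polynomial along a generic real ray. Hence $C_n\ne0$ for infinitely many $n$. The range thus contains series with infinitely many different orders of vanishing. ∎

We now define countably many null events and show that they cover every failure of richness.

*The null events.* By (12), each Taylor coefficient of $V$ at $(\tau,x)=(0,x)$ is a smooth function of $x$ and of finitely many derivatives of $f$ at $x$. Fix a pair $(a_0,a_1)$ from a countable dense subset of $\mathcal A^2$, and a partial derivative $\partial^\nu$ in the coordinates of $\mathcal P_{m+2}$. For an affine functional $\lambda$ on $\mathcal P_m^2$, let $\Xi_k(f,x,\lambda)$ be the $k$-th Taylor coefficient at $\tau=0$ of
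$$\tau\mapsto\big(\partial^\nu(\lambda\circ\Phi_x)\big)\big(j_x^{m+2}V(\tau,\cdot)\big).\tag{13}$$

Fix also an integer $n$ and a set $S$ of $d+2n_m+2$ indices, and put $H_n=\operatorname{span}(e_1,\dots,e_n)$. Let $\mathcal Z$ be the set of $(f,x,\lambda)$ at which the functions $\Xi_k$, $k\in S$, all vanish and have linearly independent differentials along $H_n$.

The pair $(x,\lambda)$ has $d+2n_m+1$ coordinates. By the implicit function theorem, the part of $\mathcal Z$ lying over any translate of $H_n$ is empty or a manifold of dimension $n-1$. Its projection to that translate is Lebesgue null. The projection of $\mathcal Z$ to $C^\infty(\mathbb T^d)$ is an $F_\sigma$ set, because $\mathcal Z$ is locally closed and $(x,\lambda)$ ranges over a $\sigma$-compact space. Conditioning on $(z_k)_{k>n}$ shows that this projection has probability zero. There are countably many choices of $(a_0,a_1,\nu,n,S)$.

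*Every failure lies in one of them.* Suppose that $\pi_{\theta_f}$ is not rich at an actuated state $x$. Choose a pair from the dense set that satisfies the hypothesis of Lemma 14, and put $p(\tau)=j_x^{m+2}V(\tau,\cdot)$. The rank of $Z_{x,a_0,a_1}$ is the dimension of the affine hull of the curve $\Phi_x(p(\tau))$, $0\le\tau\le T/2$. This rank is less than $2n_{m-2}$. By Lemma 14, there is an affine $\lambda$ such that $\psi=\lambda\circ\Phi_x$ vanishes along $p(\tau)$ but is not identically zero.

Since $\psi$ is analytic, some derivative of $\psi$ is nonzero at $p(0)$. Among the derivatives of $\psi$ whose composition with $p$ has a nonzero Taylor series at $\tau=0$, take one of least order. That order is positive. Removing one differentiation gives a $\nu$ such that the series of $\partial^\nu\psi(p(\tau))$ is zero and the series of $\nabla\partial^\nu\psi(p(\tau))$ is not. In particular, all $\Xi_k$ vanish at $(f,x,\lambda)$.

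Now vary the Taylor series of $f$ at $x$ in a polynomial direction $\chi$. Differentiating (12) shows that the series of $V$ varies by $v^\chi$, with $A=\int L^a\pi_{\theta_f}\,da-\beta$. The series of (13) varies by
$$\nabla\partial^\nu\psi(p(\tau))\cdot j^{m+2}v^\chi(\tau,\cdot).$$
By Lemma 15, these variations span an infinite-dimensional space. Hence some $d+2n_m+2$ of the $\Xi_k$ have independent differentials in $f$. They involve only finitely many derivatives of $f$ at $x$, and trigonometric polynomials realize all values of those derivatives. The differentials are therefore independent along some $H_n$, and $(f,x,\lambda)$ belongs to one of the sets $\mathcal Z$. This proves the almost sure statement.

Finally, suppose that all states are actuated. By Lemma 1(ii), $s(\pi_{\theta_f},x)$ is continuous in $(f,x)$. Since $\mathbb T^d$ is compact, richness everywhere is equivalent to $s(\pi_{\theta_f})>0$, and this condition is open. For density, apply the almost sure statement at any $\theta_{f_0}$, with the $z_k$ uniform on sufficiently short intervals around zero. ∎

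### Proof of Proposition 5

Let $U$ be the open set, so that $L^a=L$ on $U$. Put $\bar r=\gamma\log\int e^{r/\gamma}\,da$. On $U$, equation (1) reads $\partial_tJ^*+LJ^*-\beta J^*=-\bar r$, and $q^*=r-\bar r$.

Choose a diffeomorphism $\Psi$ that is the identity outside a compact subset of $U$, and that fixes a point $x_1\in U$ with derivative twice the identity there. Keep $\beta$ and $\gamma$, and set
$$L'^av=\big(L^a(v\circ\Psi^{-1})\big)\circ\Psi,\qquad r'=r-\bar r+\bar r\circ\Psi,\qquad h'=h\circ\Psi.$$
For $J'=J^*\circ\Psi$, the function $\partial_tJ'+L'^aJ'-\beta J'+r'$ equals $r-\bar r$ on $U$ and equals $q^*$ elsewhere. Thus $J'$ solves (1) for the new model, with the same q-function. However, $\Sigma'(x_1,\cdot)=\Sigma(x_1,\cdot)/4$. ∎

### Proof of Theorem 7

Put $M=\operatorname{dist}(\theta,\theta')$. Let $\Delta$ and $\eta$ be the $C^0$ and $C^{m+2}$ norms of $\ell-\ell'$ on $I\times\mathbb T^d\times\mathcal A$.

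The maps $Z_{x,a_0,a_1}$ are uniformly Lipschitz in $x$. Every state is therefore the center of a ball of fixed radius on which Lemma 13 applies with $s_1=s_0/2$. Consequently,
$$M\le C\eta^{\vartheta_1}\Big(\eta+\sup_a\|F_a\|_{2m}\Big)^{1-\vartheta_1}.\tag{14}$$
By (4), $\|F_a\|_{2m}\le CM^{1-\delta}$ and $\eta\le C\Delta^{1-\delta}$. If $\eta\ge M^{1-\delta}$, then (14) gives $M\le C\eta$. Otherwise it gives
$$M^{\vartheta_1+\delta(1-\vartheta_1)}\le C\eta^{\vartheta_1}.$$
In both cases $M$ is bounded by a constant times a power of $\Delta$, and the exponent tends to one as $\delta\to0$. Since $\Delta$ is bounded, the first claim follows.

In the parametric case, equivalence of norms in finite dimension and Lemma 1(ii) give
$$\|\theta-\theta'\|_k+\|\ell-\ell'\|_k\le C_kM\qquad\text{for all }k.\tag{15}$$
By interpolation, $\eta\le C\Delta^{1/2}M^{1/2}$. Then (14) becomes $M\le C\Delta^{\vartheta_1/2}M^{1-\vartheta_1/2}$, so $M\le C\Delta$. ∎

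### Proof of Theorem 8

We use the following lower bound on occupation times (Krylov, 2012; see also Krylov, 2023). Let a diffusion in $\mathbb R^d$ start at the origin, with drift bounded by $K$ and with the eigenvalues of its diffusion matrix in $[1/K,K]$. Then there are $c,\kappa>0$, depending only on $d$ and $K$, such that
$$\mathbb E\int\mathbf 1_\Gamma(t,X_t)\,dt\ge c\,|\Gamma|^\kappa\tag{16}$$
for every Borel set $\Gamma\subset[1,2]\times\{|x|<1\}$. After lifting to $\mathbb R^d$ and rescaling time and space, (16) holds for all Borel $\Gamma\subset I\times\mathbb T^d$, uniformly over models in $\mathfrak M$ and over policies.

Let $\Delta$ be as in the previous proof, and assume that $\Delta>0$. By (4), $\ell-\ell'$ has Lipschitz constant at most $C\Delta^{1-\delta}$ on $I\times\mathbb T^d\times\mathcal A$. Hence $|\ell-\ell'|\ge\Delta/2$ on a product $\mathcal Q\times\mathcal A_0$, where $\mathcal Q\subset I\times\mathbb T^d$ is a cube of side $\varrho=c\Delta^\delta$ and $\mathcal A_0$ has measure at least $\varrho^l$. The optimal densities are bounded below, so
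$$\int_{\mathcal A}|\pi_\theta(a|t,x)-\pi_{\theta'}(a|t,x)|\,da\ge c\Delta\varrho^l\qquad\text{for }(t,x)\in\mathcal Q.$$

By the triangle inequality and Pinsker's inequality, at each point of $\mathcal Q$ at least one of $D_{KL}(\pi\|\pi_\theta)$ and $D_{KL}(\pi\|\pi_{\theta'})$ is at least $c\Delta^2\varrho^{2l}$. One of these alternatives holds on a set $\Gamma$ with $|\Gamma|\ge|\mathcal Q|/2$. Applying (3) and (16) in the corresponding model gives
$$\varepsilon\ge c\,\Delta^2\varrho^{2l+(d+1)\kappa}\ge c\,\Delta^{2+\delta(2l+(d+1)\kappa)}.$$
Since $\delta$ is arbitrary, Theorem 7 yields the first claim.

In the parametric case, (15) and Theorem 7 bound the Lipschitz constant by $C\Delta$. We may then take $\varrho=c$, which gives $M\le C\Delta\le C\sqrt\varepsilon$. ∎

### Proof of Corollary 9

Since $\theta\in\mathfrak M$, we have $\mathcal R_{\hat\theta}(\pi)\le2\varepsilon$. By Theorem 8 and (4), the two dynamics differ by at most $C_{k,\delta}\varepsilon^{(1-\delta)/2}$ in each $C^k$. In the parametric case they differ by at most $C_k\sqrt\varepsilon$. Attach the new task to both dynamics and apply Lemma 1(iii). ∎

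### Proof of Corollary 10

Let $\Theta_j=\{\theta\in\Theta:s(\pi_\theta)\ge1/j\}$. By Theorem 7, the map from $\psi$ to the dynamics is well defined on the parameters that represent members of $\Theta_j$, and it is Hölder continuous there of every order $1-\delta$. Its image has Hausdorff dimension at most $n/(1-\delta)$. Let $\delta\to0$ and take the union over $j$. ∎
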